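# A sum rule for phase-free gradient learning in contracting recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuronal least-action principle gives exact, phase-free gradient learning because prospective firing removes the memory from a recurrent network. We determine what phase-free learning can achieve when the memory is kept. We consider leaky networks with membrane time constant $\tau$ and recurrent gain at most $\gamma<1$, periodic tasks and slow plasticity. The learning circuit may be any smooth time-invariant system with a unique stable rest state, including arbitrary stable filters and delays. It reaches the recurrent weights only by sending $K$ signals through them or their transpose. For networks with at least $K+2$ outputs and $4K+2$ inputs, the optimal worst-case bias of the weight update, in units of its value for $K=0$, is exactly $q^K$, where $q=\gamma/(1+\sqrt{1-\gamma^2})$. The lower bound follows from a sum rule of Bode–Fano type. A local ladder of instantaneous error networks, with transposed weights and delayed plasticity, approaches it for nonlinear networks and signals of any amplitude. For long memory times $T=\tau/(1-\gamma)$, bias $\varepsilon$ thus costs about $\sqrt{T/2\tau}\,\log(1/\varepsilon)$ channels. With at least $4(K+1)^2$ inputs, every circuit in the class stalls or increases the cost on some tasks.

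## Introduction

Bode (1945) and Fano (1950) showed that no passive network, however elaborate, can match a reactive load at all frequencies. A perfect match calls for the time reverse of the load, and causality leaves a fixed budget for approximating it. Gradient learning makes a similar demand, since errors must pass through the time reverse of the network that produced them. Here we show that learning has such a budget too, and we compute it.

The neuronal least-action (NLA) principle of Senn *et al.* (2024) avoids the time reversal. Its neurons look ahead by as much as their targets lag behind, so activities and errors form a moving equilibrium. A local rule then follows the gradient at every moment, with no separate learning phase. As in Latent Equilibrium (Haider *et al.*, 2021), the recurrent network retains no memory of its own. Senn *et al.* name the extension to longer temporal processing as an open challenge.

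Existing rules for networks with memory fall into three groups. The first is phase-free and approximate. It includes eligibility traces (Murray, 2019; Bellec *et al.*, 2020) and prospective error neurons, which reproduce the phase shift of the true error but distort its gain (Ellenberger *et al.*, 2024; Brandt *et al.*, 2026). The second is phase-free and exact, but sends one sensitivity vector per parameter through the network (Williams & Zipser, 1989; Potter & Rhodes, 2026). The third uses a clock and replays signals backwards (Williams & Peng, 1990; Dauphin & Pourcel, 2026). To our knowledge, it has remained open whether richer neurons could make the first group exact, and how accurate its best member is.

We answer both questions for contracting networks and a broad class of circuits. Computation and memory inside the circuit are free. We count only the signals that cross the recurrent weights in parallel.

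We first define this class and construct a local circuit from $K$ copies of the NLA error network. We then show that no circuit in the class has smaller worst-case bias on sufficiently large networks, and that none can guarantee descent unless the neurons are memoryless. Finally, we treat local circuits that know the weights, in the case of a ring. All proofs are in the Methods.

## Results

### Networks with memory and their least-action errors

We consider $n$ leaky neurons driven by $m$ inputs $x$,

$$\tau\dot u=-u+W\rho(u)+Vx ,\qquad \|W\|\le\gamma ,\qquad 0<\gamma<1. \tag{1}$$

Here $\|W\|$ is the operator norm. The activation $\rho$ is smooth, with $\rho(0)=0$, $\rho'(0)=1$ and $|\rho'|\le1$, as for $\tanh$. We write $\Theta=(V,W)$ for the weights and $r=(x,\rho(u))$ for the presynaptic rates. Recurrence can extend the memory time from $\tau$ to $T=\tau/(1-\gamma)$.

A *task* consists of smooth inputs $x(t)$ and targets $u^*(t)$ with a common period of any length. Targets are given on a set $\mathcal O$ of output neurons. A *tone* is a task in which all signals are sinusoids of one frequency. We write $\langle\cdot\rangle$ for the time average and $\|f\|=\langle|f|^2\rangle^{1/2}$ for the size of a signal.

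By contraction, Eq. 1 has a unique periodic solution. The output error $e^*$ equals $u^*-u$ on $\mathcal O$ and zero elsewhere, and the cost is $C=\frac12\|e^*\|^2$. Linearizing Eq. 1 and integrating by parts gives

$$-\nabla_\Theta C=\langle\lambda\, r^{\mathrm T}\rangle ,\qquad \lambda-\tau\dot\lambda=\rho'(u)\cdot W^{\mathrm T}\lambda+e^* , \tag{2}$$

where the dot denotes the component-wise product. This is also the weak-nudging limit of the Euler–Lagrange equation for the mismatch errors (Brandt *et al.*, 2026). Without $\tau\dot\lambda$, it is the instantaneous NLA error equation. With this term, $\lambda$ depends on the future.

Three constants will recur:

$$a=\sqrt{1-\gamma^2},\qquad q=\frac{\gamma}{1+a}=\frac{1-a}{\gamma},\qquad \tau_*=\frac{\tau}{a}. \tag{3}$$

A bar denotes low-pass filtering with time constant $\tau_*$, so that $\bar f+\tau_*\dot{\bar f}=f$.

### Phase-free circuits and their bias

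A *phase-free circuit with $K$ channels* observes the network and has finitely many variables $z$ that obey

$$z=\kappa*F(z,v,u,u^*,x),\qquad v_k=W_k\Psi_kz\quad(k=1,\dots,K),\qquad \dot\Theta=\eta\,\Phi z . \tag{4}$$

Each channel has a fixed direction, with $W_k=W$ or $W_k=W^{\mathrm T}$. We abbreviate the channels as $v=\mathbf W\Psi z$. The map $F$ is smooth, and $\Psi_k$ and $\Phi$ are linear. The kernel $\kappa$ is a matrix of finite signed measures on $[0,\infty)$, with Laplace transform $\hat\kappa$. This allows differential equations, instantaneous loops and delay lines. The ingredients $F,\kappa,\Psi,\Phi$ may depend on $\gamma,\tau,\rho$ and $V$, but not on $W$.

We require the circuit to have a stable rest state. Precisely, for zero signals and every $\|W\|\le\gamma$, Eq. 4 has exactly one constant solution $z$, and the matrix

$$I-\hat\kappa(s)\,(F_z+F_v\mathbf W\Psi), \tag{5}$$

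with derivatives taken there, has a bounded inverse on $\operatorname{Re}s\ge0$. For differential equations this is ordinary linear stability. It expresses that the circuit has no clock running at rest.

We do not require locality. Eligibility traces with fixed random feedback have $K=0$. A network of error neurons with transposed weights has $K=1$, or $K=2$ if it also propagates nudged activities through $W$.

Plasticity is taken to be slow, so we evaluate the mean update $\mathcal P=\langle\Phi z\rangle$ at fixed weights. Here $z$ is a periodic solution of Eq. 4, and for weak signals it is the one near rest. The *bias* on a task is the smallest $\varepsilon\in[0,\infty]$ for which

$$\|\mathcal P+\nabla_\Theta C\|_{\rm tr}\le\varepsilon\,\frac{\gamma}{a^2}\,\|\bar e^*\|\,\|\bar r\| . \tag{6}$$

The trace norm $\|\cdot\|_{\rm tr}$ is the sum of the singular values. The unit on the right is chosen so that the best circuit without channels will have worst-case bias 1. The *worst-case bias* is the supremum over all weights allowed in Eq. 1, all tasks and all periodic responses.

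### A ladder of moving equilibria assigns credit through time

Our construction handles time inside each neuron and propagation between neurons instantaneously. Define the discounted future over a window of length $\Delta$ by

$$(\mathcal T_\Delta f)(t)=\frac1{\tau_*}\int_0^\Delta e^{-t'/\tau_*}f(t+t')\,\mathrm dt' .$$

Starting from $b_0=\bar e^*$, the rungs $k=1,\dots,K$ compute

$$d_k=2\,\mathcal T_\Delta b_{k-1}-b_{k-1}, \tag{7a}$$

$$e_k=\frac{1}{1+a}\,\rho'(u)\cdot W^{\mathrm T}e_k+d_k , \tag{7b}$$

$$b_k=(1-q^2)\,e_k-d_k . \tag{7c}$$

Equation 7b is the moving equilibrium of the NLA errors, with its loop gain reduced to at most $q$. Plasticity multiplies a postsynaptic error by a low-pass filtered presynaptic rate,

$$\dot\Theta=\frac{\eta}{a}\,(e^*+2\hat b)\,\bar r^{\mathrm T},\qquad \hat b=\sum_{k=1}^Kb_k+\frac{q^2}{1-q^2}\,b_K . \tag{8}$$

Rung $k$ needs data only up to time $t+k\Delta$. The circuit therefore runs that rung with a lag of $k\Delta$ and applies Eq. 8 with a lag of $K\Delta$. This makes it causal without changing the mean update. All rungs run continuously. Apart from the products $W^{\mathrm T}e_k$, every operation stays within one neuron or synapse.

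**Theorem 1 (error ladder).** *Let $K\ge0$ and $2Ke^{-\Delta/\tau_*}\le1$. Equations 7 and 8, run with these lags, form a phase-free circuit with $K$ channels. For every network of the form of Eq. 1 and every task, its bias is at most*

$$q^K+4K^2e^{-\Delta/\tau_*}.$$

*If $\rho$ is linear, a version with $K$ channels, finitely many leaky traces and no delay lines has bias at most $q^K$.*

The bound does not depend on the size of the network or on the amplitude and bandwidth of the signals. The price is delayed plasticity, with each neuron holding delayed copies of its own signals.

### A sum rule limits every phase-free circuit

One might hope to improve on the ladder with higher-order look-ahead, longer traces, nonlinear dendrites or global broadcast. The next theorem bounds all such designs within Eq. 4 at once. We write $\log^+=\max(\log,0)$.

**Theorem 2 (sum rule for credit assignment).** *Let $|\mathcal O|\ge K+2$ and $m\ge4K+2$, and consider a phase-free circuit with $K$ channels. Let $\varepsilon(\omega)$ be measurable. Suppose that for $V=0$, each $\|W\|\le\gamma$ and each $\omega>0$, the bias is at most $\varepsilon(\omega)$ on all sufficiently weak tones of frequency $\omega$. Then*

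$$\frac2\pi\int_0^\infty\log^+\!\frac1{\varepsilon(\omega)}\;\frac{\tau_*\,\mathrm d\omega}{1+\omega^2\tau_*^2}\;\le\;K\log\frac1q . \tag{9}$$

*Suppose in addition that the channels form no loop, meaning that they can be numbered so that the signal entering channel $k$ does not depend on $v_k,\dots,v_K$. Then the worst-case bias is at least $\gamma^K$.*

Each channel thus supplies a fixed amount of logarithmic accuracy, $\log(1/q)=\operatorname{arccosh}(1/\gamma)$, to be distributed over frequencies. Taking $\varepsilon$ constant in Theorem 2 and $\Delta\to\infty$ in Theorem 1 gives the optimum.

**Corollary (the price of phase-free learning).** *For the networks of Eq. 1 with $|\mathcal O|\ge K+2$ and $m\ge4K+2$, the infimum of the worst-case bias over all phase-free circuits with $K$ channels is exactly $q^K$.*

For large networks, the threshold number of channels for bias $\varepsilon<1$ is therefore

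$$K=\frac{\log(1/\varepsilon)}{\operatorname{arccosh}(1/\gamma)}\;\sim\;\sqrt{\frac{T}{2\tau}}\;\log\frac1\varepsilon\qquad(\gamma\to1). \tag{10}$$

Circuits without loops, such as backpropagation unrolled over $K$ synaptic steps, asymptotically need at least $(T/\tau)\log(1/\varepsilon)$ channels.

As an example, take $\tau=10$ ms and $T=1$ s. One channel cannot bring the worst-case bias below $0.86$. Bias $0.1$ takes 17 channels, compared with at least 230 without loops. The bound in Theorem 1 then asks for a plasticity lag of about 14 s.

Some condition on network size is necessary, because real-time recurrent learning is exact with $K=n(n+m)$.

### Guaranteed descent requires memoryless neurons

A biased update might still point downhill, and other neuron models might be more forgiving. To examine both possibilities, replace Eq. 1 by

$$u=h*\big(W\rho(u)+Vx\big). \tag{11}$$

Here $h$ is a signed measure on $[0,\infty)$ of total variation at most 1, and we assume that its Laplace transform $\hat h$ extends meromorphically to $\mathbb C$. Examples are incomplete look-ahead, $\hat h=(1+\tau's)/(1+\tau s)$ with $0\le\tau'<\tau$, and perfect look-ahead followed by an axonal delay, $\hat h=e^{-st_0}$.

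The mean update lowers the cost at the rate $\eta\mathcal D$, where $\mathcal D=-\operatorname{tr}(\mathcal P^{\mathrm T}\nabla_\Theta C)$. Exact gradient descent has $\mathcal D=\|\nabla_\Theta C\|_F^2$, with $\|\cdot\|_F$ the Frobenius norm.

**Theorem 3 (no guaranteed descent).** *Let $\hat h$ be non-constant, $|\mathcal O|\ge K+2$ and $m\ge4(K+1)^2$. For every phase-free circuit with $K$ channels and every nonempty open interval of positive frequencies, there is a network with $V=0$ and $\|W\|=\gamma$ for which one of the following holds.*

*(i) The circuit increases the cost, $\mathcal D<0$, on arbitrarily weak tasks made of two frequencies from the interval.*

*(ii) The circuit stalls: there are tones from the interval, with amplitudes $\delta\to0$ and nonzero gradients, on which $\mathcal D\le O(\delta)\,\|\nabla_\Theta C\|_F^2$.*

If $\hat h$ is constant, the NLA error equation gives the exact gradient with one channel. Within Eqs. 4 and 11, the memoryless networks of Senn *et al.* are thus the only ones for which a fixed number of channels guarantees descent at all sizes.

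### On a ring, knowing the weights saves at most a factor of two

So far the circuit could be non-local but had no direct knowledge of $W$. We now reverse these conditions. Consider a ring of $n$ leaky output neurons with $W_{j+1,j}=\gamma$. Neuron $j$ has a private input $x_j$ with plastic weight $V_j=0$. Every neuron runs the same circuit,

$$z_j=\kappa*F(z_j,\,v_j,\,v_j',\,u_j,u_j^*,x_j),\qquad v_j=\Psi z_{j+1},\qquad v_j'=z_{j-1},\qquad\dot V_j=\eta\,\Phi z_j . \tag{12}$$

The matrix $\Psi$ has $K$ rows. Thus $K$ numbers travel backwards along each connection, and any number may travel forwards. The circuit may depend on $\gamma$, and hence on all the weights, but not on $n$.

We assume $F(0)=0$ and uniform stability of the state $z=0$. This means that the linearization has an inverse bounded uniformly in $n$ and $\operatorname{Re}s\ge0$, also when all messages are scaled by a common factor in $[0,1]$.

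**Theorem 4 (local circuits on a ring).** *Under these assumptions, let $\varepsilon(\omega)$ be measurable. Suppose that for every $n$ and $\omega>0$, all sufficiently weak tones of frequency $\omega$ give, at every synapse $j$,*

$$\Big|\langle\Phi z_j\rangle+\frac{\partial C}{\partial V_j}\Big|\le\varepsilon(\omega)\,\frac{\gamma}{a^2}\,\max_l\|\bar e_l^*\|\,\max_l\|\bar x_l\| .$$

*Then Eq. 9 holds with $2K$ in place of $K$.*

## Discussion

We have determined the optimal worst-case accuracy of phase-free circuits for contracting leaky networks. With a fixed number of channels, additional memory cannot make them exact. Approaching the time-reversed network too closely over a band of frequencies would make their error loops unstable. Moving equilibria nevertheless remain useful once memory is restored, since they are the building blocks of a circuit that approaches the limit.

The results draw on three lines of work. The first is prospective learning (Haider *et al.*, 2021; Senn *et al.*, 2024; Zucchet *et al.*, 2025). Closest to our question, Ellenberger *et al.* (2024) and Brandt *et al.* (2026) analyse the gain distortion of one causal substitute for the future error. Theorem 2 bounds every substitute in our class, and Theorem 1 gives a guarantee for nonlinear recurrent networks. Dauphin & Pourcel (2026) characterize exactness for two-phase echo rules, which lie outside the class.

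The second is broadband matching. Evaluating a mismatch function at a point that the designer cannot influence is the idea of Fano (1950) and Youla (1964). Helton (1981) expressed the mismatch as a hyperbolic distance. Analytic interpolation has also been used to bound the speed of optimization algorithms (Ugrinovskii *et al.*, 2023). Our contribution here is the reduction of a nonlinear learning circuit to a matching problem of degree $K$. Stability over a family of weights takes the role of passivity.

The third is operator splitting. The ladder is a Peaceman–Rachford iteration (Peaceman & Rachford, 1955) in wave variables (Fettweis, 1986), and its linear version is related to the iteration of Smith (1968). Such splittings have been used to train equilibrium networks (Winston & Kolter, 2020) and to simulate neuromorphic circuits by separating their lossless and static parts (Shahhosseini *et al.*, 2024). We add the causal plasticity rule, the weighting of the last rung and the proof of optimality.

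The lower bounds are worst-case statements, witnessed by weak signals and rotational or ring connectivity. They do not imply that approximate rules fail on typical tasks. They do not cover clocks, internal noise sources or feedback weights that adapt to the task, as in Brandt *et al.* (2026). Direct knowledge of recurrent weights is covered only on the ring. The ladder, for its part, assumes exact transposed weights and instantaneous error loops, and we bound its bias rather than its long-term convergence.

The absence of a clock matters. Block-wise backpropagation uses a single transposed pathway and becomes accurate as its window grows (Williams & Peng, 1990). This suggests that rhythms and reverse replay may spare a circuit the parallel feedback pathways that Eq. 10 would otherwise require.

## Methods

Since bars denote filtering, we write $y^{\rm c}$ for the complex conjugate and $y^\dagger$ for the conjugate transpose. Equation 3 implies $2q/(1-q^2)=\gamma/a$.

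### Proving Theorem 1 (error ladder)

We work in the Hilbert space of square-integrable signals with the period of the task. For an operator with $\|N\|\le1$, set $\mu(N)=(N-q)(1-qN)^{-1}$. Then $\|\mu(N)\|\le1$, because

$$\|(N-q)y\|^2-\|(1-qN)y\|^2=(1-q^2)\big(\|Ny\|^2-\|y\|^2\big)\le0 .$$

Take $N=\gamma^{-1}\rho'(u)\cdot W^{\mathrm T}$ and $B=q\,\mu(N)$, so that $\|B\|\le q$. Equation 7b reads $e_k=(1-qN)^{-1}d_k$, and Eq. 7c then gives $b_k=Bd_k$.

First let $\Delta=\infty$. The operator $\mathcal T=\mathcal T_\infty$ has Fourier multiplier $(1-i\omega\tau_*)^{-1}$ and is the adjoint of the low-pass filter. The operator $U=2\mathcal T-1$ has multiplier $(1+i\omega\tau_*)/(1-i\omega\tau_*)$. It is unitary and satisfies $U\bar f=\mathcal Tf$. With $X=BU$ we have $\|X\|\le q$ and $b_k=X^kb_0$.

To express the true error in these terms, define

$$2b=(a-1+\gamma N)\lambda=\gamma(N-q)\lambda,\qquad 2d=(a+1-\gamma N)\lambda=(1+a)(1-qN)\lambda .$$

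Then $b=Bd$ and $b+d=a\lambda$. Equation 2 becomes $a\lambda-\tau\dot\lambda=e^*+2b$, that is, $a\lambda=\mathcal T(e^*+2b)$. Hence $d=\mathcal Te^*+Ub=U(b_0+b)$, and so $b=X(b_0+b)$. We obtain

$$b=\sum_{k\ge1}X^kb_0,\qquad-\nabla_\Theta C=\frac1a\big\langle(e^*+2b)\,\bar r^{\mathrm T}\big\rangle .$$

Comparing with Eq. 8,

$$b-\hat b=\Big[X(1-X)^{-1}-\frac{q^2}{1-q^2}\Big]b_K=\frac{q}{1-q^2}\,\mu(X/q)\,b_K .$$

Any two signals satisfy $\|\langle fg^{\mathrm T}\rangle\|_{\rm tr}\le\langle|f||g|\rangle\le\|f\|\|g\|$. Therefore

$$\|\mathcal P+\nabla_\Theta C\|_{\rm tr}\le\frac2a\,\frac{q^{K+1}}{1-q^2}\,\|\bar e^*\|\|\bar r\|=q^K\frac{\gamma}{a^2}\,\|\bar e^*\|\|\bar r\| .$$

For finite $\Delta$, put $\sigma=e^{-\Delta/\tau_*}$, so that $\|\mathcal T-\mathcal T_\Delta\|\le\sigma$. Truncation changes $X$ by at most $2q\sigma$ in norm, and hence $X^k$ by at most $q^k((1+2\sigma)^k-1)$. The coefficients in $\hat b$ are at most $1/(1-q^2)$. The bias thus grows by at most

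$$\sum_{k=1}^Kq^{k-1}\big((1+2\sigma)^k-1\big)\le K(e^{2K\sigma}-1)\le4K^2\sigma .$$

The lagged circuit has the form of Eq. 4. Listed in order of computation, each variable is determined uniquely by the preceding ones, so constant and periodic solutions are unique. The matrix in Eq. 5 is bounded and block triangular, with diagonal blocks $I$ and $I-W^{\mathrm T}/(1+a)$. Its inverse is therefore bounded.

If $\rho$ is linear, $B$ is a constant matrix and commutes with $U$. For $\Delta=\infty$ this gives

$$\langle b_k\bar r^{\mathrm T}\rangle=\big\langle(B^kb_0)\,(U^{-k}\bar r)^{\mathrm T}\big\rangle,\qquad U^{-1}f=2\bar f-f .$$

The signals $B^kb_0$ come from a chain of $K$ instantaneous loops, and the signals $U^{-k}\bar r$ from a chain of causal leaky traces. Using their products in Eq. 8 gives the mean update for $\Delta=\infty$ without delay lines. Stability follows as before. ∎

### Stability confines the poles of the response

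Call a function of $s$ *regular* if it is analytic for $\operatorname{Re}s>0$ and continuous for $\operatorname{Re}s\ge0$. Call $\Pi(s,\chi)=\prod_{k=1}^K(\chi-\chi_k(s))$ a *pole polynomial* if its coefficients are regular and $|\chi_k(s)|<1$ for all $k$ and $\operatorname{Re}s\ge0$. The individual roots need not be analytic.

**Lemma 1.** *Let $A(s,\chi)=A_0(s)+\chi^{-1}A_+(s)+\chi A_-(s)$ have regular square matrix coefficients, with $\operatorname{rank}A_+\le K$. Suppose that $A_0+\theta(\chi^{-1}A_++\chi A_-)$ is invertible for $\operatorname{Re}s\ge0$, $|\chi|=1$ and $\theta\in[0,1]$. Then there is a pole polynomial $\Pi$ of degree $K$ such that, for each $s$, $\Pi A^{-1}$ extends analytically to $|\chi|\le1$. If also $\operatorname{rank}A_-\le K$, then $A^{-1}$ has a common denominator and numerators of degree at most $2K$ in $\chi$.*

*Proof.* By the rank condition, no minor of $A$ contains a power of $\chi^{-1}$ above $K$. So $D=\chi^K\det A$ and $\chi^K\operatorname{adj}A$ are polynomials in $\chi$. Their degree is at most $2K$ if $\operatorname{rank}A_-\le K$.

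For $\theta=0$, the corresponding polynomial $D$ is a nonzero multiple of $\chi^K$. No zero crosses the unit circle as $\theta$ increases, so $D$ has exactly $K$ zeros $\chi_k(s)$ in the open disc. Their power sums

$$\frac1{2\pi i}\oint_{|\chi|=1}\chi^l\,\frac{\partial_\chi D}{D}\,\mathrm d\chi$$

are regular. By Newton's identities, so are the coefficients of $\Pi$. Finally, $\Pi A^{-1}=\chi^K\operatorname{adj}A/(D/\Pi)$, and $D/\Pi$ has no zero in the closed disc. ∎

The function that the circuit must approximate will be

$$G_\omega(\chi)=\frac{g\,\chi}{\gamma\,(\chi-g)},\qquad g=\gamma\,\hat h(-i\omega). \tag{13}$$

For the leaky neurons of Eq. 1, $g=\gamma/(1-i\omega\tau)$.

**Lemma 2.** *Consider leaky neurons and a pole polynomial $\Pi$ of degree $K$. Suppose that for every real $\omega\ne0$ there is a function $R_\omega$ such that $\Pi(i\omega,\cdot)R_\omega$ is analytic on $|\chi|\le1$ and*

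$$\max_{|\chi|=1}|R_\omega-G_\omega|\le\varepsilon(|\omega|)\,\frac{\gamma}{a^2+\omega^2\tau^2}, \tag{14}$$

*with $\varepsilon$ measurable. Then Eq. 9 holds.*

*Proof.* Fix $\omega$ and write $\chi_k=\chi_k(i\omega)$. As in rational approximation with prescribed poles (Walsh, 1935), consider

$$f(\chi)=(R_\omega-G_\omega)\,\frac{\chi-g}{1-g^{\rm c}\chi}\,\prod_k\frac{\chi-\chi_k}{1-\chi_k^{\rm c}\chi}.$$

This function is analytic on the closed disc and has modulus $|R_\omega-G_\omega|$ on the circle. At $\chi=g$, only the pole of $G_\omega$ contributes, so

$$|f(g)|=\frac{|g|^2}{\gamma(1-|g|^2)}\prod_k\Big|\frac{g-\chi_k}{1-g^{\rm c}\chi_k}\Big|=\frac{\gamma}{a^2+\omega^2\tau^2}\,|\Gamma(i\omega)|,$$

where

$$\Gamma(s)=\prod_{k=1}^K\frac{\gamma-(1-s\tau)\chi_k(s)}{1+s\tau-\gamma\chi_k(s)} .$$

Each factor in the first product is less than 1. Together with the maximum principle, this gives

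$$|\Gamma(i\omega)|\le\min\big(1,\varepsilon(|\omega|)\big). \tag{15}$$

The numerator and denominator of $\Gamma$ are symmetric polynomials in the $\chi_k$, and the denominator does not vanish. Hence $\Gamma$ is regular. It is also bounded, since each factor has modulus at most $(1+\gamma)/(1-\gamma)$.

At $s=1/\tau_*$ we have $s\tau=a$. By Eq. 3, every factor then equals

$$\frac{\gamma-(1-a)\chi_k}{1+a-\gamma\chi_k}=\frac{\gamma\,(1-q\chi_k)}{(1+a)(1-q\chi_k)}=q .$$

Thus $\Gamma(1/\tau_*)=q^K$, wherever the circuit places its poles. The Poisson–Jensen inequality for bounded analytic functions on a half-plane (Garnett, 1981, Ch. II) states that

$$\log|\Gamma(1/\tau_*)|\le\frac1\pi\int_{-\infty}^\infty\log|\Gamma(i\omega)|\,\frac{\tau_*\,\mathrm d\omega}{1+\omega^2\tau_*^2}.$$

Inserting Eq. 15 yields Eq. 9. ∎

### Probing an arbitrary circuit with weak signals

Fix a phase-free circuit with $|\mathcal O|\ge K+2$. Set $V=0$, so that $u=0$ for every task, in both Eq. 1 and Eq. 11. Let $z_0$ be the rest state for $W=0$.

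Choose a real plane $E$ within the output coordinates that is orthogonal to the $K$ vectors $\Psi_kz_0$. Let $p_1,p_2$ be an orthonormal basis of $E$, and put $p=(p_1+ip_2)/\sqrt2$. For $|\chi|=1$, define

$$W_\chi^{\mathrm T}=\gamma\,\big(\chi^{-1}pp^\dagger+\chi\,p^{\rm c}p^{\mathrm T}\big).$$

This real matrix is $\gamma$ times a rotation on $E$ and vanishes on $E^\perp$. Hence $z_0$, with $v=0$, is the rest state for all weights $\theta W_\chi$ with $\theta\in[0,1]$. In particular, the derivatives of $F$ at rest do not depend on $\chi$ or $\theta$.

The linearized equations for $(z,v)$ have the matrix

$$A(s,\chi)=\begin{pmatrix}I-\hat\kappa F_z&-\hat\kappa F_v\\-\mathbf W_\chi\Psi&I\end{pmatrix}. \tag{16}$$

Each channel contributes rank at most one to $A_+$ and to $A_-$. The Schur complement of the lower right block is Eq. 5, so stability for the weights $\theta W_\chi$ supplies the invertibility required in Lemma 1. Let $\Pi$ be the resulting pole polynomial.

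Take commensurable nonzero frequencies $\omega_1,\dots,\omega_\ell$ with distinct absolute values. For a subset $J$ of their indices, complex numbers $\alpha_j$ and a phase $\phi$, consider the task

$$x=\delta\operatorname{Re}\sum_{j\in J}\xi\,e^{i\omega_jt},\qquad u^*=\delta\operatorname{Re}\sum_{j\in J}\alpha_je^{i\phi}p\,e^{i\omega_jt}, \tag{17}$$

where $\xi\in\mathbb C^m$ is a unit vector.

At $V=0$, the map from $e^*$ to $\lambda$ has multiplier $\hat h(-i\omega)\big(I-\hat h(-i\omega)W^{\mathrm T}\big)^{-1}$. For $W=W_\chi$, it multiplies $p$ by $G_\omega(\chi)$. Hence $\nabla_WC=0$ and

$$-\nabla_VC=\frac{\delta^2}2\operatorname{Re}\big(e^{i\phi}\,\mathcal G\,p\,\xi^\dagger\big),\qquad\mathcal G=\sum_{j\in J}\alpha_jG_{\omega_j}(\chi). \tag{18}$$

For a real $n\times m$ matrix $Q$ that depends on $\phi$, define

$$[Q]=\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}\,p^\dagger Q\,\xi\;\mathrm d\phi .$$

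Then $[-\nabla_VC]=\delta^2\mathcal G/4$. Let $\mathcal P_V=\langle\Phi_Vz\rangle$ be the part of the update that acts on $V$.

**Lemma 3.** *Let $m\ge2K(\ell+1)+2$. There are a unit vector $\xi$ with $\xi^{\mathrm T}\xi=0$ and functions $R_1,\dots,R_\ell$ such that, for all $|\chi|=1$, $J$ and $\alpha$,*

$$[\mathcal P_V]=\frac{\delta^2}4\,\mathcal R+O(\delta^3),\qquad\mathcal R=\sum_{j\in J}\alpha_jR_j(\chi).$$

*Each $R_j$ is an affine function of the entries of $A(i\omega_j,\chi)^{-1}$, with coefficients independent of $\chi$.*

*Proof.* Let $L(s)=(I-\hat\kappa F_z)^{-1}\hat\kappa$, which exists by stability at $W=0$. We impose two sets of homogeneous linear conditions on $\xi$:

(a) $\Psi_kL(i\omega_j)F_x\xi$ is orthogonal to $p_1$ and $p_2$, for all $j$ and $k$.

(b) $p^\dagger\big(\Phi_VL(0)F_vv\big)\xi=0$ for all $v\in E^K$.

These are at most $2K\ell+2K$ conditions, and none involves $\chi$. Their solutions form a complex space of dimension at least two. On this space the quadratic form $\xi^{\mathrm T}\xi$ has a nontrivial zero, which we normalize.

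Regard Eq. 4 as an equation in the Sobolev space $H^1$ of periodic functions. Composition with $F$ is smooth on this space, and convolution with $\kappa$ is bounded. The derivative at rest is the Fourier multiplier $A(i\omega,\chi)$, whose inverse is bounded. The implicit function theorem gives a unique solution near rest. Uniformly in $\phi$, it has the expansion

$$(z,v)=(z_0,0)+\delta\,(z^{(1)},v^{(1)})+\delta^2(z^{(2)},v^{(2)})+O(\delta^3).$$

The first-order change in the arguments $(z,v,u,u^*,x)$ of $F$ has zero mean and the form

$$y=\operatorname{Re}\sum_{j\in J}\big(\alpha_je^{i\phi}Y_j(\chi)+Y_j'\big)e^{i\omega_jt}.$$

The response $Y_j$ to the target has $(z,v)$-part $A(i\omega_j,\chi)^{-1}\big(\hat\kappa(i\omega_j)F_{u^*}p,\,0\big)$ and remaining entries $(0,p,0)$. By (a), the response to the input evokes no channel return. It therefore equals $Y_j'=(L(i\omega_j)F_x\xi,0,0,0,\xi)$, independently of $\chi$.

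Averaging the second-order equation over time gives

$$\langle z^{(2)}\rangle=L(0)\Big(F_v\langle v^{(2)}\rangle+\tfrac12\big\langle F''[y,y]\big\rangle\Big).$$

Since $v$ always lies in $E^K$, condition (b) removes the first term from $[\mathcal P_V]$. In the second term, products of different frequencies average to zero, and the coefficient of $e^{i\phi}$ is $\frac14\sum_j\alpha_jF''[Y_j,(Y_j')^{\rm c}]$. The claim follows with

$$R_j(\chi)=p^\dagger\Big(\Phi_VL(0)\,F''\big[Y_j(\chi),(Y_j')^{\rm c}\big]\Big)\xi .\qquad∎$$

### Proving Theorem 2 (sum rule)

Fix a real $\omega\ne0$ and apply Lemma 3 with $\ell=1$, $\omega_1=\omega$ and $\alpha_1=1$. The task is a tone of frequency $|\omega|$, and

$$\frac{\gamma}{a^2}\|\bar e^*\|\|\bar r\|=\frac{\delta^2}2\,\frac{\gamma}{a^2+\omega^2\tau^2}.$$

Since $p^{\mathrm T}p=\xi^{\mathrm T}\xi=0$, each of $p$ and $\xi$ has orthogonal real and imaginary parts of length $1/\sqrt2$. Their inner products with real unit vectors thus have modulus at most $1/\sqrt2$. The singular value decomposition then gives $|p^\dagger Q\xi|\le\frac12\|Q\|_{\rm tr}$ for every real $Q$.

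Apply this to $Q=\mathcal P_V+\nabla_VC$, whose trace norm is at most that of $\mathcal P+\nabla_\Theta C$. We obtain

$$\frac{\delta^2}4\,|R_1(\chi)-G_\omega(\chi)|\le\frac{\delta^2}4\,\varepsilon(|\omega|)\,\frac{\gamma}{a^2+\omega^2\tau^2}+O(\delta^3).$$

Letting $\delta\to0$ for each $\chi$ gives Eq. 14. By Lemmas 1 and 3, $\Pi(i\omega,\cdot)R_1$ is analytic on the closed disc. Although $\xi$ depends on $\omega$, the same pole polynomial serves all frequencies. Lemma 2 now gives Eq. 9.

If the channels form no loop, $\Psi LF_v$ is strictly block triangular. Then $\det A=\det(I-\hat\kappa F_z)$ does not depend on $\chi$, so all $\chi_k$ vanish. Equation 15 becomes $\varepsilon(\omega)\ge(\gamma/|1+i\omega\tau|)^K$, and the right side tends to $\gamma^K$ as $\omega\to0$. ∎

### Proving Theorem 3 (no guaranteed descent)

We first find frequencies at which the circuit has no pole at $g$. The function $H(s)=\Pi(s,\gamma\hat h(-s))$ is meromorphic for $\operatorname{Re}s>0$ and continuous up to the imaginary axis.

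Suppose that $H$ vanished on an interval of that axis. By Schwarz reflection, it would vanish identically. Then $\gamma\hat h(-s)$ would always be one of the $\chi_k(s)$, so $\hat h$ would be bounded on the left half-plane. It is also bounded on the closed right half-plane. Liouville's theorem would make it constant, contrary to assumption.

Hence $H(i\omega)\ne0$ on some subinterval of the given interval. Since $\hat h$ is non-constant and analytic on the axis, we can choose $\ell=2K+2$ rational frequencies there for which the numbers $g_j=\gamma\hat h(-i\omega_j)$ are distinct and nonzero. Lemma 3 applies because $4(K+1)^2\ge2K(\ell+1)+2$. As $|g_j|<1$ and $\Pi(i\omega_j,g_j)\ne0$, each $R_j$ is finite at $g_j$.

By Eq. 18, $\mathcal D=\frac{\delta^2}2\operatorname{Re}\big(e^{-i\phi}\mathcal G^{\rm c}\,p^\dagger\mathcal P_V\xi\big)$. Averaging over the phase gives

$$\frac1{2\pi}\int_0^{2\pi}\mathcal D\,\mathrm d\phi=\frac{\delta^4}8\operatorname{Re}(\mathcal G^{\rm c}\mathcal R)+O(\delta^5). \tag{19}$$

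If $\operatorname{Re}(\mathcal G^{\rm c}\mathcal R)<0$ for some $\chi$, some pair $J=\{1,j\}$ and some $\alpha$, then for every small $\delta$ some phase has $\mathcal D<0$. This is case (i).

Otherwise, fix $\chi$ and $J=\{1,j\}$, and view $\mathcal G$ and $\mathcal R$ as linear functionals of $\alpha\in\mathbb C^2$. The functional $\mathcal R$ must vanish on the kernel of $\mathcal G$. If it did not, we could start from a point with $\mathcal G=1$ and move along that kernel until $\operatorname{Re}\mathcal R<0$.

It follows that all ratios $R_j/G_{\omega_j}$ agree on the circle. They therefore define a single rational function

$$S(\chi)=\frac{\gamma\,(\chi-g_j)\,R_j(\chi)}{g_j\,\chi}\qquad(j=1,\dots,2K+2).$$

By Lemma 1, its numerator has degree at most $2K+1$. Yet $S$ vanishes at all $2K+2$ points $g_j$. Hence $S=0$, and so $R_1=0$.

Now take the tone with $J=\{1\}$ and $\alpha_1=1$. By Eq. 19, for each small $\delta$ some phase has $\mathcal D\le O(\delta^5)$. By Eq. 18 and $p^{\mathrm T}p=0$, every phase has $\|\nabla_\Theta C\|_F^2=\delta^4|G_{\omega_1}(\chi)|^2/8>0$. This is case (ii). ∎

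### Proving Theorem 4 (local circuits on a ring)

On the spatial mode $\chi^{-j}$, with $\chi^n=1$, the linearized equations for $(z_j,v_j,v_j')$ have the matrix

$$A(s,\chi)=\begin{pmatrix}I-\hat\kappa F_z&-\hat\kappa F_v&-\hat\kappa F_{v'}\\-\chi^{-1}\Psi&I&0\\-\chi I&0&I\end{pmatrix}.$$

Here $\operatorname{rank}A_+\le K$. Roots of unity are dense in the circle, so uniform stability gives the invertibility required in Lemma 1. Let $\Pi$ be the resulting pole polynomial.

Take $x_j=\delta\cos\omega t$ and $u_j^*=\delta\operatorname{Re}(e^{i\phi}\chi^{-j}e^{i\omega t})$. The matrix $W^{\mathrm T}$ multiplies this spatial mode by $\gamma/\chi$. Hence $-\partial C/\partial V_0=\frac{\delta^2}2\operatorname{Re}\big(e^{i\phi}G_\omega(\chi)\big)$.

Expand the response as in Lemma 3. The first-order arguments of $F$ at neuron $j$ have complex amplitude $e^{i\phi}\chi^{-j}Y(\chi)+Y'$. Here $Y$ is affine in $A(i\omega,\chi)^{-1}$, and $Y'$ does not depend on $\chi$. The coefficient of $e^{i\phi}$ in the mean second-order forcing lies again in the mode $\chi^{-j}$. The mean update at neuron 0 is therefore

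$$\delta^2\Big(c+\tfrac12\operatorname{Re}\big(e^{i\phi}R_\omega(\chi)\big)\Big)+O(\delta^3),$$

where $c$ does not depend on $\phi$ and

$$R_\omega(\chi)=(\Phi,0,0)\,A(0,\chi)^{-1}\big(\hat\kappa(0)F''[Y(\chi),(Y')^{\rm c}],\,0,\,0\big).$$

The largest deviation from the negative gradient, over all $\phi$, is at least $\frac{\delta^2}2|R_\omega-G_\omega|-O(\delta^3)$. The hypothesis bounds it by $\frac{\delta^2}2\,\varepsilon(|\omega|)\,\gamma/(a^2+\omega^2\tau^2)$. So the bound in Eq. 14 holds at all roots of unity and, by continuity, on the whole circle.

Finally, $\Pi(s,\chi)\,\Pi(0,\chi)$ is a pole polynomial of degree $2K$. At $s=i\omega$, its product with $R_\omega$ is analytic on the closed disc. Lemma 2 gives Eq. 9 with $2K$ in place of $K$. ∎
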